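\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\tv}{\mathbf{t}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OL}{\mathrm{OL}}
\newcommand{\SOL}{\mathrm{sOL}}
\newcommand{\Eq}{\Leftrightarrow}
\newcommand{\wk}{\leftrightarrow_{\mathrm w}}
\newcommand{\mt}{\curlywedge}
\newcommand{\jn}{\curlyvee}
\newcommand{\cl}{{\circ}}
\newcommand{\gp}{{\bullet}}
\renewcommand{\phi}{\varphi}

\title{Finite Axiomatizability of Protoalgebraic OL-Matrices with Negation}
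\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greati, Marcelino and Rivieccio obtained finite single-conclusion Hilbert calculi for fragments and expansions of $\SOL$, the structural companion of Cooper's Logic of Ordinary Discourse, by means of a definable disjunction or implication. We show that this hypothesis cannot be replaced by algebraizability. The fragment generated by the biconditional that expresses equality in $\SOL$ is algebraizable, yet it has no finite single-conclusion calculus, with or without negation. We then find the exact boundary among protoalgebraic logics given by a three-valued matrix with finitely many connectives, Cooper's negation and Cooper's two designated values. Finite axiomatizability of such a logic is characterized by the definability of a few binary operations, and it can be decided from the truth tables in polynomial time. The characterization also yields finitely axiomatizable fragments that have neither a disjunction nor an implication.
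\end{abstract}

\section{Introduction}

The best-known three-valued logics with an implication all have finite Hilbert calculi. Having three values does not guarantee this. Every two-element matrix with finitely many connectives is finitely axiomatizable~\cite{Rau81,HR92}, but some three-element matrices are not~\cite{Wro79,Pal94}. This paper locates the dividing line in a family of logics built around Cooper's \emph{Logic of Ordinary Discourse} $\OL$~\cite{Coo68}.

Cooper's tables use the classical values $\fv,\tv$ and a gap value $\uv$, with $\uv$ and $\tv$ designated. Negation fixes $\uv$ and exchanges the other two values. The connectives $\land$ and $\lor$ extend the classical ones with $\uv$ as a neutral element, and $x\to y$ equals $\uv$ if $x=\fv$ and $y$ otherwise. Cooper gives only classical values to atoms. Allowing all valuations produces the structural logic $\SOL$, and all our results concern structural consequence.

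Greati, Marcelino and Rivieccio~\cite{GMR} study \emph{$\OL$-matrices}, which keep Cooper's designated values and some of his connectives, and may have further connectives with arbitrary tables. Over a finite signature containing $\neg$, each of these has a finite analytic multiple-conclusion calculus~\cite[Thm.~2]{GMR}. If one of $\land,\lor,\to$ is also present, a disjunction or an implication is definable, and a finite single-conclusion calculus results~\cite[Thms.~4--6]{GMR}. The same authors prove that $\SOL$ is algebraizable with equivalence formulas $x\Rightarrow y$ and $y\Rightarrow x$, where $x\Rightarrow y:=\neg x\lor y$. They propose the algebraizable term-definable fragments as a subject for further study, noting that the $\{\Rightarrow\}$-fragment is finitely axiomatizable~\cite[Sec.~5]{GMR}.

Finite axiomatizability is lost when the two equivalence formulas are merged into the single connective
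\[
x\Eq y:=(x\Rightarrow y)\land(y\Rightarrow x)
\]
of Figure~\ref{fig}, which is also the biconditional of the logic RM3. We prove that the $\{\Eq\}$- and $\{\Eq,\neg\}$-fragments, although algebraizable, cannot be axiomatized by rules with a bounded number of variables.

\begin{figure}[ht]
\centering
\begin{tabular}{c|ccc}
\toprule
$\Eq$&$\uv$&$\tv$&$\fv$\\ \midrule
$\uv$&$\uv$&$\fv$&$\fv$\\
$\tv$&$\fv$&$\tv$&$\fv$\\
$\fv$&$\fv$&$\fv$&$\tv$\\ \bottomrule
\end{tabular}\quad
\begin{tabular}{c|ccc}
\toprule
$\wk$&$\uv$&$\tv$&$\fv$\\ \midrule
$\uv$&$\uv$&$\uv$&$\uv$\\
$\tv$&$\uv$&$\tv$&$\fv$\\
$\fv$&$\uv$&$\fv$&$\tv$\\ \bottomrule
\end{tabular}\quad
\begin{tabular}{c|ccc}
\toprule
$+$&$\uv$&$\tv$&$\fv$\\ \midrule
$\uv$&$\uv$&$\tv$&$\fv$\\
$\tv$&$\tv$&$\fv$&$\uv$\\
$\fv$&$\fv$&$\uv$&$\tv$\\ \bottomrule
\end{tabular}\quad
\begin{tabular}{c|ccc}
\toprule
$x$&$\neg x$&$|x|$&$\Diamond x$\\ \midrule
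$\uv$&$\uv$&$\uv$&$\uv$\\
$\tv$&$\fv$&$\tv$&$\uv$\\
$\fv$&$\tv$&$\tv$&$\fv$\\ \bottomrule
\end{tabular}
\caption{Some connectives definable in $\SOL$.}\label{fig}
\end{figure}

Our main result (Theorem~\ref{main}) settles the question for every protoalgebraic $\OL$-matrix over a finite signature containing $\neg$. Allow the constant $\tv$ in definitions. The matrix is then finitely axiomatizable exactly when it defines a disjunction, or else defines all of the following:
\begin{itemize}
\item an operation that is false just when $x$ is false and $y$ is classical;
\item an operation that is classical just when both $x$ and $y$ are;
\item an operation that is classical just when at least one of $x,y$ is. This one is required only if all the connectives become affine once the positions of the gaps are fixed.
\end{itemize}
The second alternative gives new positive cases, such as the $\{\Eq,\wk,\neg\}$-fragment.

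The closest general positive results are the finite basis theorems of Blok and Pigozzi~\cite{BP86} and Pa\l asi\'nska~\cite{Pal03} for protoalgebraic logics. They assume filter-distributivity, which the fragment just mentioned lacks (Remark~\ref{nondist}). On the negative side, Wro\'nski's matrix~\cite{Wro79} is not protoalgebraic. Metcalfe~\cite{Met16} proved a non-finite basis theorem for a neighbouring logic, the multiplicative fragment of R-mingle, but it concerns admissible rules: the consequence relation there is finitely axiomatizable.

Section~\ref{prel} fixes notation. Section~\ref{lower} proves lower bounds on the numbers of variables and premises in an axiomatization. Section~\ref{terms} analyses the definable connectives of a protoalgebraic matrix with negation, and Section~\ref{class} derives the classification. Section~\ref{future} lists some remaining questions.

\section{Logical preliminaries}\label{prel}

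Let $O_3:=\{\fv,\uv,\tv\}$, and let $C:=\{\fv,\tv\}$ be the set of \emph{classical} values. A \emph{matrix} $\M$ will always have carrier $O_3$, designated set $\{\uv,\tv\}$ and a finite signature. It is a matrix \emph{with negation} if $\neg$ is among its connectives. We say that $\M$ \emph{defines} its term operations, and we write $\M^a$ for its expansion by a constant $a\in O_3$.

A \emph{rule} has finitely many premises and one conclusion, and it is applied under arbitrary substitutions. It is \emph{valid} if it belongs to the consequence relation $\vdash_\M$. We call $\M$ \emph{finitely axiomatizable} if $\vdash_\M$ is derivability from finitely many rules. We write $\vdash^k_\M$ for derivability from all valid rules in at most $k$ variables. By substitution, a derivation of $\phi$ from $\Gamma$ may be assumed to use only variables from any given nonempty set containing those of $\Gamma$ and $\phi$.

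We describe truth values by two functions $b,n\colon O_3\to\F_2$:
\[
b(x)=1\iff x=\fv,\qquad n(x)=1\iff x\in C.
\]
Thus $n(x)=b(x)+b(\neg x)$. The \emph{falsity} of an operation $g$ is the function $b(g(\bar x))$. For $I\subseteq\{1,\dots,m\}$, the \emph{block} $B_I\subseteq O_3^m$ consists of the tuples whose classical coordinates are exactly those in $I$. The \emph{classical block} is $C^m$. An operation is \emph{affine on} $B_I$ if it is constantly $\uv$ there, or if it takes only classical values there and has falsity of the form $a_0+\sum_{i\in I}a_ib(x_i)$. A matrix is \emph{block-affine} if each connective is affine on every block. The same then holds for all its term operations.

\begin{definition}
A binary operation $g$ is
\begin{enumerate}
\item a \emph{disjunction} if $b(g(x,y))=b(x)b(y)$;
\item a \emph{guard} if $b(g(x,y))=b(x)n(y)$, and a \emph{co-guard} if $b(g(x,y))=b(x)(1+n(y))$;
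\item a \emph{meet} if $g(x,y)$ is classical exactly when both $x$ and $y$ are, and a \emph{join} if it is classical exactly when at least one of them is.
\end{enumerate}
\end{definition}

A disjunction in this sense is also one in the sense of~\cite[Def.~1]{GMR}. Hence \cite[Thms.~2 and~4]{GMR}, which build on~\cite{SS78}, give the following.
\begin{itemize}
\item[(D)] A matrix with negation that defines a disjunction is finitely axiomatizable.
\end{itemize}
We also use three consequences of Post's description of the Boolean clones~\cite{Post}. In (P2) and (P3), $Q$ is a Boolean clone containing the constant $1$.
\begin{itemize}
\item[(P1)] A non-affine Boolean function, negation and the constants generate all Boolean functions.
\item[(P2)] If $Q$ omits conjunction, then either all its members are affine, or all are constants or disjunctions of variables, or all have the property that any two tuples sent to $0$ share a zero coordinate.
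\item[(P3)] If $Q$ contains conjunction and omits disjunction, then its members are constants or conjunctions of variables.
\end{itemize}

A logic is \emph{protoalgebraic} if some set of formulas $\Delta(x,y)$ satisfies $\vdash\Delta(x,x)$ and $x,\Delta(x,y)\vdash y$. Every algebraizable logic is protoalgebraic (see~\cite{Font}). For a matrix $\M$, the condition says that $\M$ defines operations $\delta_\uv,\delta_\tv$ such that
\[
\delta_a(x,x)\neq\fv\ \text{ for all }x,\qquad \delta_a(a,\fv)=\fv\qquad(a\in\{\uv,\tv\}).
\]
If negation is present, let $E(x,y)$ consist of $\delta_a(x,y)$, $\delta_a(y,x)$, $\delta_a(\neg x,\neg y)$ and $\delta_a(\neg y,\neg x)$ for both values of $a$. All members of $E(x,y)$ are designated if and only if $x=y$. This yields a standard reduction (cf.~\cite{HR92}).

\begin{lemma}\label{bounded}
A protoalgebraic matrix $\M$ with negation is finitely axiomatizable if and only if ${\vdash_\M}={\vdash^k_\M}$ for some $k$.
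\end{lemma}
\begin{proof}
Necessity is clear. Conversely, choose a finite set $R$ of formulas in $x_1,\dots,x_k$ that contains these variables and represents every $k$-ary term operation. Take the rules saying that $E$ is a congruence, the rule $x,E(x,y)/y$, and all valid rules between members of $R$. For each connective $c$ and tuple $\bar\rho$ from $R$, add the axioms $E(c(\bar\rho),\rho')$, where $\rho'\in R$ represents $c(\bar\rho)$. By induction, each formula in $x_1,\dots,x_k$ is provably $E$-equivalent to a member of $R$, and hence interderivable with it. So this finite calculus derives every valid rule in $k$ variables.
\end{proof}

The next lemma removes a constant from derivations by attaching a side formula to each rule, as in the translations of~\cite{SS78,GMR}.

\begin{lemma}\label{side}
Let $Z\subseteq O_3$. Suppose that $\M$ defines operations $K(x,z)$ and $\alpha(z)$ such that $K(x,z)=\fv$ exactly when $x=\fv$ and $z\in Z$, and $\alpha(z)=a$ for $z\in Z$. If ${\vdash_{\M^a}}={\vdash^k_{\M^a}}$ with $k\geq1$, and $\Gamma\vdash_\M\phi$, then $\Gamma\vdash^{k+1}_\M K(\phi,\zeta)$ for every formula $\zeta$ of $\M$.
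\end{lemma}
\begin{proof}
Let $\psi^\zeta$ result from $\psi$ by replacing the new constant with $\alpha(\zeta)$. If a rule is valid in $\M^a$ and $z$ is a new variable, then replacing each of its formulas $\psi$ by $K(\psi^z,z)$ gives a rule valid in $\M$. Take a $\vdash^k_{\M^a}$-derivation of $\phi$ from $\Gamma$, and replace each line $\psi$ by $K(\psi^\zeta,\zeta)$. Its steps become instances of the new rules, and its assumptions follow from $\Gamma$ by $x/K(x,z)$.
\end{proof}

\section{Lower bounds for Hilbert-style axiomatizations}\label{lower}

Each argument below exhibits a set of formulas that is closed under all small valid rules but not under some larger one.

\subsection{Number of variables}

Suppose that some premises are false throughout a block of valuations. If a bounded number of formulas cannot distinguish that block from a model of the premises by their gaps, then small rules cannot exploit the contradiction.

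\begin{lemma}\label{hide}
Let $Y$ be a block of valuations of a finite set $X$ of variables, and let $S$ be a set of valuations of $X$. Assume that:
\begin{enumerate}
\item[(i)] $\M$ is block-affine, or else $Y$ is the classical block and all term operations are affine on the classical block;
\item[(ii)] for any formulas $\sigma_1,\dots,\sigma_k$ over $X$, some $v\in S$ satisfies $n(v(\sigma_j))=n(w(\sigma_j))$ for all $j$ and all $w\in Y$.
\end{enumerate}
Let $\Theta(S,Y)$ be the set of formulas over $X$ that are designated throughout $S$ and have constant falsity on $Y$. Then $\Theta(S,Y)$ contains every formula over $X$ that is $\vdash^k_\M$-derivable from it.
\end{lemma}
\begin{proof}
Consider an instance $\bar\sigma$ of a valid rule in $k$ variables, with premises in $\Theta(S,Y)$. Its conclusion is designated throughout $S$.

By (i), the tuples $w(\bar\sigma)$ with $w\in Y$ lie in a single block $Z$, and every term operation is affine on $Z$. To see the latter under the second alternative of (i), note that if $Z$ is not classical, then some $\sigma_j(z,\dots,z)$ sends $C$ to $\uv$. Substituting it for the non-classical coordinates of $Z$ reduces the claim to the classical block.

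By (ii), $\bar a:=v(\bar\sigma)\in Z$ for some $v\in S$. Given $w,w'\in Y$, obtain $\bar a'\in Z$ from $\bar a$ by negating the coordinates at which $w(\bar\sigma)$ and $w'(\bar\sigma)$ differ. Every formula $\gamma$ of the rule satisfies
\[
b(\gamma(\bar a))+b(\gamma(\bar a'))=b(\gamma(w(\bar\sigma)))+b(\gamma(w'(\bar\sigma))).
\]
For a premise, both the first summand and the right side vanish. So the premises are designated at $\bar a$ and at $\bar a'$. The conclusion is then designated at both tuples, and the right side vanishes for it as well.
\end{proof}

\begin{theorem}\label{bicond}
The $\{\Eq\}$- and $\{\Eq,\neg\}$-fragments of $\SOL$ are algebraizable. For each $m\ge2$, both have a valid rule in $m+2$ variables that is not derivable from their valid rules in fewer than $m$ variables. In particular, neither is finitely axiomatizable.
\end{theorem}
\begin{proof}
We have $|x|=x\Eq x$. A value $x$ is designated exactly when $x=|x|$, and $x\Eq y$ is designated exactly when $x=y$. This gives algebraizability.

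Put $x*y:=x\Eq|y|$, associate $*$ to the left, and consider the rule
\[
\frac{(x*y_1)\Eq x,\quad\dots,\quad(x*y_m)\Eq x,\quad(|x|*y_1*\dots*y_m)\Eq(|x|*z)}{(x*z)\Eq x}.
\]
For classical $x$, the value $x*y$ is $x$ if $y$ is classical and $\fv$ otherwise. So for classical $x$, the formula $(x*y)\Eq x$ is false exactly when $x=\tv$ and $y=\uv$.

The rule is valid. If $x=\fv$, its conclusion is designated. If $x=\tv$, the first $m$ premises force all $y_i$ to be classical, and the last then forces $z$ to be classical. If $x=\uv$, the first $m$ premises force all $y_i$ to be $\uv$, and the last then forces $z=\uv$. In each case the conclusion is designated.

Both matrices are block-affine. Let $Y$ be the block in which only $z$ is $\uv$. Let $S=\{v_1,\dots,v_m\}$, where $v_i$ sends $x$ to $\fv$, sends $z$ and $y_i$ to $\uv$, and sends the other variables to $\tv$. A formula takes the value $\uv$ exactly when all its variables do. Hence, for each formula, there is at most one $i$ such that its $n$-values at $v_i$ and on $Y$ differ. Lemma~\ref{hide} therefore applies with $k=m-1$.

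All premises have value $\tv$ on $S$. On $Y$, the first $m$ are constantly $\tv$ and the last is constantly $\fv$, whereas the conclusion agrees with $\neg x$. So $\Theta(S,Y)$ contains the premises and omits the conclusion.
\end{proof}

\begin{remark}
The algebra $\langle O_3;\Eq\rangle$ consequently has no finite basis of quasi-identities. Translating such a basis and the rules of equality by $\alpha\approx\beta\mapsto\alpha\Eq\beta$, and adding the rules $x\dashv\vdash x\Eq|x|$, would give a finite calculus.
\end{remark}

\subsection{Number of premises}

Two kinds of linearity force rules with arbitrarily many premises. The first is a variant of Burle's quasi-linearity~\cite{Bur67}.

\begin{proposition}\label{quasi}
Let $\M$ be a matrix with negation such that every term operation of $\M^\tv$ has falsity of the form
\[
\textstyle\sum_i a_ib(x_i)+h(n(\bar x)),\qquad a_i\in\F_2,
\]
for some Boolean function $h$. Suppose that $\M$ defines an operation $s(z,x,y)$ whose falsity is $b(x)+b(y)$ whenever $z$ is classical. Then $\vdash_\M$ has no axiomatization with a bounded number of premises per rule, and $\M^\tv$ defines neither a disjunction nor a guard.
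\end{proposition}
\begin{proof}
Neither $b(x)b(y)$ nor $b(x)n(y)$ has the displayed form, which proves the last assertion.

Given $k$, take an odd $m>k+1$ and variables $x_0,\dots,x_m$. Using $s(x_0,\cdot,\cdot)$ and $\neg$, form a set $\Gamma$ of formulas whose falsities, for classical $x_0$, are
\[
b(x_0)+b(x_i)\quad(1\le i\le m),\qquad n(x_1)+\dots+n(x_m).
\]
If $x_0=\fv$, the first $m$ formulas force all $x_i$ to be $\fv$, and then the last is false. Hence $\Gamma\vdash_\M x_0$.

For $1\le i\le m$, let $Y_i$ be the block in which only $x_i$ is $\uv$. Let $\Theta$ consist of the formulas whose vector $\bar a$ has even weight and whose function $h$ vanishes on every $Y_i$. Then $\Gamma\subseteq\Theta$ and $x_0\notin\Theta$.

Suppose that a formula with data $(\bar a,h)$ follows from at most $k$ members of $\Theta$, and let $L$ be the span of their vectors. The valuation in $Y_i$ that takes no value $\fv$ shows that $h$ vanishes on $Y_i$. Considering all valuations in $Y_i$ then gives $\bar a\in L+\F_2e_i$, where $e_i$ is the $i$th unit vector. If $\bar a$ had odd weight, $L$ would contain all $m$ vectors $\bar a+e_i$, and so $\dim L\ge m-1>k$. Thus $\Theta$ is closed under all valid rules with at most $k$ premises.
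\end{proof}

For the second kind, identify $\uv,\tv,\fv$ with $0,1,-1\in\F_3$, so that $\neg x=-x$.

\begin{proposition}\label{three}
Let $\M$ be a matrix with negation that defines $x+y$ and whose connectives are affine over $\F_3$. Then the conclusions of Proposition~\ref{quasi} hold for $\M$.
\end{proposition}
\begin{proof}
A binary affine operation is false at $0$, $3$ or $9$ points, so it is neither a disjunction nor a guard.

Given $k\ge2$, choose linear forms $\ell_1,\dots,\ell_{3r}$ on $\F_3^r$ independently and uniformly. The probability that they are all designated at some nonzero point is at most $3^r(2/3)^{3r}=(8/9)^r$. The probability that some $k$ of them are dependent is at most $(9r)^k3^{-r}$. For large $r$ we may therefore choose forms for which neither event occurs. These forms entail $\neg\ell_1$.

Let $\Theta$ consist of the formulas in these $r$ variables that are either never false or false exactly on one of the hyperplanes $\ell_i=-1$. Pairwise independence gives $\neg\ell_1\notin\Theta$. Suppose that $\psi$ follows from $k$ of the forms, and extend those forms to a coordinate system. Then $\psi$ is an affine function that avoids $-1$ on $\{0,1\}^k\times\F_3^{r-k}$. It involves none of the last $r-k$ coordinates. It involves at most one of the first $k$, since the sum of two two-element subsets of $\F_3$ is all of $\F_3$. If it involves $\ell_i$, it must be false exactly at $\ell_i=-1$. Hence $\psi\in\Theta$, and $\Theta$ is closed under valid rules with at most $k$ premises.
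\end{proof}

\section{Term-definable connectives}\label{terms}

In this section and the next, $\M$ is a protoalgebraic matrix with negation, and $\N:=\M^\tv$. Call $\M$ \emph{stratified} if it defines an operation $\tau$ with $\tau(\fv)=\tau(\tv)=\tv$, and none of its unary term operations takes the value $\uv$ at exactly one classical argument.

\paragraph{Reduction to stratified matrices.}
The results already available cover all other matrices. Case~2 of the following proof is a small instance of an idea of P\'alfy~\cite{Palfy}.

\begin{lemma}\label{reduce}
If $\M$ is not stratified and defines no disjunction, then it satisfies the hypotheses of Proposition~\ref{quasi} or those of Proposition~\ref{three}.
\end{lemma}
\begin{proof}
\emph{Case 1: $\M$ defines $\Diamond$.} The falsity of $s(x,y):=\Diamond\delta_\uv(\Diamond x,\Diamond y)$ is either $b(x)+b(y)$ or $(1+b(x))b(y)$. In the latter case $s(s(x,y),y)$ would be a disjunction. So $s$ adds falsities, and $s(x,x)$ is the constant $\uv$.

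Fix a term operation $g$ and a tuple $\bar a$. Let $\bar a_I$ agree with $\bar a$ on $I$ and be $\uv$ elsewhere. Take disjoint sets $I,J$ of coordinates. For $i\in I$, substitute $\Diamond x$, $\neg\Diamond x$ or $\uv$ for the $i$th argument of $g$, according as $a_i$ is $\fv$, $\tv$ or $\uv$. Do the same on $J$ with $y$, and put $\uv$ elsewhere. Call the result $h(x,y)$. The falsities of $h(x,y)$, $h(x,\uv)$, $h(\uv,y)$ and $h(\uv,\uv)$ add up to $\kappa\,b(x)b(y)$, where
\[
\kappa=b(g(\bar a_{I\cup J}))+b(g(\bar a_I))+b(g(\bar a_J))+b(g(\bar a_\varnothing)).
\]
Hence $\kappa=0$. By induction on the number of non-$\uv$ coordinates, the falsity of $g$ is a sum of unary functions. This remains true when some arguments are fixed to $\tv$. Every function $O_3\to\F_2$ is a linear combination of $1,b,n$, so Proposition~\ref{quasi} applies.

\emph{Case 2: $\Diamond$ is not definable, and some unary term operation $h$ takes $\uv$ at exactly one classical argument.} Using $\neg$, we may assume that $h(\tv)=\uv$ and $h(\fv)=\fv$. If $h(\uv)=\uv$, then $h=\Diamond$. If $h(\uv)=\fv$, then the square of $x\mapsto h(\neg x)$ is $\Diamond$. So $h(\uv)=\tv$, and all six permutations are definable. A unary operation with two-element range would now yield $\Diamond$. In particular $\delta_\uv(x,x)$ is constant, and the unary term operations are exactly the nine affine maps of $\F_3$.

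Every term operation $g$ is therefore affine on each line. For $g_0:=g-g(\bar0)$ this gives $g_0(\bar a)+g_0(\bar c)+g_0(-\bar a-\bar c)=0$, so $g_0$ is odd and additive. Finally, $\delta_\uv$ is nonconstant but constant on the diagonal, so it has the form $\pm(y-x)+c$. Thus $x+y$ is definable, and Proposition~\ref{three} applies.

\emph{Case 3: neither of the above.} Then no $\tau$ exists. So $\delta_\uv(x,x)$ sends $C$ to $\uv$. It also fixes $\uv$, since otherwise its square would be a $\tau$. Thus the constant $\uv$ is definable and the classical constants are not. It follows that the unary term operations are $x$, $-x$ and $0$. Considering $g(x\bar a)$ shows that every term operation $g$ is odd.

A binary term operation is thus determined by its \emph{word}
\[
(a,a',c,d)=(g(1,0),g(0,1),g(1,1),g(1,-1)).
\]
Exchanging $x$ and $y$ gives $(a',a,c,-d)$, and negating $y$ gives $(a,-a',d,c)$. The members of $E$ vanish on the diagonal. So from two distinct words they produce a nonzero word supported on the positions where the two differ.

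We claim that no nonzero word has support of size at most two.
\begin{itemize}
\item The word $(0,0,1,0)$ is a disjunction. By symmetry, this excludes the supports $\{3\}$ and $\{4\}$. Comparing $(0,0,c,d)$ with $(0,0,c,-d)$ then excludes $\{3,4\}$.
\item Comparing $(a,0,c,0)$ with $(a,0,0,c)$ excludes $\{1,3\}$. The supports $\{1,4\}$, $\{2,3\}$ and $\{2,4\}$ are symmetric to it.
\item If $g$ has word $(0,1,0,0)$, then $g(g(x,y),y)$ has word $(0,0,1,-1)$. This excludes $\{2\}$, and by symmetry $\{1\}$. Comparing $(a,a',0,0)$ with $(a,-a',0,0)$ excludes $\{1,2\}$.
\end{itemize}
Distinct words therefore differ in at least three positions. The word of $\delta_\uv$ is $(a,1,0,d)$, with $a,d\ne0$. Comparison with the word $(0,1,1,-1)$ of $y$ gives $d=1$. Comparison with the word $(1,0,1,1)$ of $x$ then gives $a=-1$. Hence $\delta_\uv(x,y)=y-x$.

A word is determined by its first two entries, so the nine linear maps are the only binary term operations. Applying this to $g(x\bar a+y\bar c)$ shows that every term operation $g$ is additive. Proposition~\ref{three} applies.
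\end{proof}

\paragraph{Connectives of a stratified matrix.}
We next collect the operations needed in the remaining case.

\begin{lemma}\label{basic}
Let $\M$ be stratified.
\begin{enumerate}
\item Every term operation of $\N$ maps the classical block into $C$ or onto $\{\uv\}$.
\item $\M$ defines an operation $\oplus$ that is the classical biconditional on $C$ and has $\uv\oplus\uv\ne\fv$. Thus $\oplus$ adds the falsities of classical values.
\item At least one of the following holds.
\begin{enumerate}
\item[(E)] $\N$ defines the operation $e$ with $e(\fv)=\fv$ and $e(\uv)=e(\tv)=\tv$.
\item[(K)] Every unary term operation of $\N$ that is nonconstant on $C$ fixes $\uv$, and $(x\oplus y)\oplus y$ is a guard.
\end{enumerate}
\item $\N$ defines an operation $\cl$ with $\cl\uv=\fv$ and $\cl\fv=\cl\tv\ne\fv$.
\item If $\N$ defines a guard or a disjunction, then $\M$ defines a guard.
\item If $\N$ defines a guard but no co-guard, then (K) holds, $\oplus$ is a meet, and $x\oplus x=|x|$.
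\end{enumerate}
\end{lemma}
\begin{proof}
1. Replacing $\tv$ by $\tau(x)$ shows that each unary term operation of $\N$ agrees on $C$ with one of $\M$. Now change one classical argument at a time.

2. By item 1, $\delta_\tv$ preserves $C$, where it is the classical implication or biconditional. Together with $\neg$ it yields the biconditional. If $\uv\oplus\uv=\fv$, use $\neg(\neg x\oplus y)$ instead.

3. A unary term operation that is nonconstant on $C$ permutes $C$. If it does not fix $\uv$, then negating its input or output as needed gives $e$. If there is no such operation, then $x\oplus y=\uv$ whenever exactly one argument is $\uv$. So $(x\oplus y)\oplus y$ equals $x$ for classical $y$ and is designated for $y=\uv$.

Under (E), write $x\boxplus y:=e(x)\oplus e(y)$. This operation is always classical and has falsity $b(x)+b(y)$.

4. Take $\delta_\uv(x,\fv)$ if it is constant on $C$. Otherwise (K) fails, so (E) holds, and we take $\neg(x\boxplus\neg x)$.

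5. We may assume (E). A disjunction $d$ gives the guard $d(x,y\boxplus\neg y)$, so let $G$ be a guard of $\N$. If $\tau(\uv)$ is classical, then $\tau(\tau(x))$ defines $\tv$ in $\M$, and we are done. Otherwise $\tau(x)=|x|$. Obtain a term $g(x,y)$ of $\M$ from $e(G(x,y))$ by replacing $\tv$ with $|x|$. Then $g(|x|,y)\oplus g(x,y)$ is a guard. Indeed, for classical $x$ it equals $\tv\oplus e(G(x,y))$, and for $x=\uv$ its two arguments coincide.

6. Under (E), a guard $G$ gives the co-guard $x\boxplus G(x,y)$. So (K) holds. If $\uv\oplus\uv=\tv$, then $x\oplus((x\oplus y)\oplus y)$ is a co-guard. Hence $\uv$ is absorbing for $\oplus$.
\end{proof}

\begin{lemma}\label{nodisj}
Let $\M$ be stratified, and suppose that $\N$ defines no disjunction.
\begin{enumerate}
\item Every term operation of $\N$ is affine on the classical block.
\item If $\N$ defines no guard, then $\M$ satisfies the hypotheses of Proposition~\ref{quasi}.
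\item If $\N$ defines a guard and is not block-affine, then $\N^\uv$ defines a disjunction and $\N$ defines a co-guard.
\item If $\N$ defines a guard but no co-guard, then every term operation of $\N$ that is constantly $\tv$ on $B_I$ is constant on each $B_J$ with $J\supseteq I$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $G$ for a guard whenever one is available.

1. Otherwise (P1) gives a term operation $d$ that is classical disjunction on $C$. Then $d(e(x),e(y))$ is a disjunction under (E), and $G(G(d(x,y),x),y)$ is one under (K).

2. Here (E) holds. Fix a term operation $g$ and a coordinate $i$. By item 1, switching $x_i$ between $\tv$ and $\fv$ changes the falsity of $g$ by a fixed $a_i\in\F_2$ on the classical block. Suppose that for some other choice of the remaining arguments the change is $a_i+1$. In that choice, replace the entries $\uv$ by $y$ and keep the classical entries, obtaining $h(x,y)$ with $x$ in place $i$. The falsity of $h(e(x),y)\boxplus h(\tv,y)$ is $b(x)(a_i+1+n(y))$. This operation, or its $\boxplus$-sum with $x$, is a guard, a contradiction.

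So the change is always $a_i$, and the falsity of $g$ has the required form. For $s(z,x,y)$, take $x\boxplus y$ with $\tv$ replaced by $\tau(z)$.

3. Take a connective that is not affine on some block, and put a variable $z$ in the non-classical coordinates of that block. There are two possibilities.
\begin{enumerate}
\item[(a)] The connective takes both $\uv$ and a classical value on the block. Fixing all classical arguments but one, and using $\neg$, we get $h(x,z)$ with $h(\tv,\uv)=\uv$ and $h(\fv,\uv)\in C$. Then $G(G(y,h(x,\uv)),x)$ is a disjunction.
\item[(b)] It is classical and non-affine on the block. By (P1) we get $d(x,y,z)$ such that $d(x,y,\uv)$ is classical disjunction on $C$. Then $G(G(d(x,y,\uv),x),y)$ is a disjunction.
\end{enumerate}
So $\N^\uv$ defines a disjunction, and $\uv$ is not definable in $\N$. By Lemma~\ref{basic}(1), all term operations of $\N$ preserve $C$. In the two cases respectively, let $h'(x,z)$ be
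\[
\cl h(\neg x,z)\qquad\text{or}\qquad d(x,\fv,z)\oplus d(x,\tv,z)\oplus d(\tv,\fv,z)\oplus d(\tv,\tv,z).
\]
Let $x$ be classical. If $z=\uv$, the falsity of $h'$ is $b(x)$. If $z$ is classical, it is $0$; in case (b) this uses item 1. Hence $G(h'(x,z),x)$ is a co-guard.

4. By item 3, $\N$ is block-affine, and Lemma~\ref{basic}(6) applies. Let $d$ be constantly $\tv$ on $B_I$ and classical on $B_J$. We may assume that $d$ is classical on the classical block. This is automatic if $\uv$ is not definable, and otherwise we first substitute $\uv$ outside $J$. Let $a_i$ be the coefficients of its falsity on the classical block.

For $i\notin I$, put $\tv$ on $I$, $y$ in place $i$, and $|y|$ elsewhere. The resulting unary operation sends $\uv$ to $\tv$. By (K) it is constant on $C$, so $a_i=0$.

Next let $L\in\{I,J\}$ and $i\in L$. Put $x$ in place $i$, $\tv$ on the rest of $L$, and $|y|$ outside $L$, obtaining $h(x,y)$. Suppose that the $i$th coefficient on $B_L$ differs from $a_i$. Then $h(x,y)\oplus h(\tv,y)$, or its $\oplus$-sum with $x$, has falsity $b(x)(1+n(y))$ for classical $x$. Applying $G(\cdot,x)$ gives a co-guard, a contradiction. So the coefficients on $B_L$ are the $a_i$. Taking $L=I$ shows that all $a_i$ vanish, and taking $L=J$ finishes the proof.
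\end{proof}

\section{Finite axiomatizability}\label{class}

The main case still open is the following:
\begin{equation}\tag{$*$}
\text{$\M$ is stratified, and $\N$ defines a guard $G$ but no disjunction.}
\end{equation}
We write $\mt$ for a meet and $\jn$ for a join when they exist, and put $\gp x:=\neg\cl x$. Empty meets and empty $\oplus$-sums stand for $\tv$.

\paragraph{Missing meets and joins.}
If a required operation is missing, Lemma~\ref{hide} applies again.

\begin{proposition}\label{neg}
Assume $(*)$. If $\N$ defines no meet, or if it is block-affine and defines no join, then $\M$ is not finitely axiomatizable.
\end{proposition}
\begin{proof}
Fix $m>k$ and variables $x,y_1,\dots,y_m$. We shall find $S$ and $Y$ satisfying Lemma~\ref{hide} for $\N$, with $x$ classical throughout $S\cup Y$, and a set $\Gamma\subseteq\Theta(S,Y)$ with $\Gamma\vdash_\N x$. This suffices. Replacing $\tv$ by $\tau(x)$ changes no value when $x$ is classical, so it turns $\Gamma$ into a set $\Gamma'\subseteq\Theta(S,Y)$ with $\Gamma'\vdash_\M x$. Since $x\notin\Theta(S,Y)$, we have $\Gamma'\nvdash^k_\M x$.

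\emph{Suppose there is no meet.} By Lemma~\ref{basic}(6) there is a co-guard $H$. Let $Y$ be the classical block. Let $S$ consist of the valuations with $x=\tv$ and $\bar y\in\{\uv,\tv\}^m$ in which some $y_i$ is $\uv$. Put
\[
\Gamma:=\{H(x,y_i):1\le i\le m\}\cup\{G(\cdots G(G(\fv,y_1),y_2)\cdots,y_m)\}.
\]
The last formula is false exactly when all $y_i$ are classical. So $\Gamma\vdash_\N x$ and $\Gamma\subseteq\Theta(S,Y)$. Condition (i) is Lemma~\ref{nodisj}(1). To check (ii), fix $\sigma_1,\dots,\sigma_k$ and set $x=\tv$.

Assume first that $\N$ defines $|\cdot|$. As $g$ ranges over its term operations, the restrictions of $|g|$ to $\{\uv,\tv\}$ form a Boolean clone $Q$, with $\uv$ read as $0$ and $\tv$ as $1$. It contains $1$. It omits conjunction, since otherwise some $g(|x|,|y|)$ would be a meet. We need a tuple other than $\bar1$ at which $k$ given members of $Q$ take the same values as at $\bar1$. If they are affine, such a tuple exists because $m>k$. In the other two cases of (P2), each member differs from its value at $\bar1$ on at most one of the $m$ tuples with a single zero. So one of these tuples will do.

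Assume now that $|\cdot|$ is not definable. The $\sigma_j$ are affine on $Y$ and $m>k$. So there is a nonempty $U\subseteq\{1,\dots,m\}$ such that, starting from the all-$\tv$ valuation, changing the $y_i$ with $i\in U$ to $\fv$ changes none of the $\sigma_j$. Put one variable in the places $U$ and $\tv$ elsewhere. This turns $\sigma_j$ into a unary operation $h$ that is constant on $C$. If $n(h(\uv))\ne n(h(\tv))$, then $h$ or its square would be $|\cdot|$ up to negation. So the member of $S$ that is $\uv$ exactly on $U$ satisfies (ii).

\emph{Suppose $\N$ is block-affine and has a meet but no join.} For each term operation $g$, the value $n(g(\bar x))$ is a function of $n(\bar x)$. These functions form a clone, whose members are constants or conjunctions by (P3). In particular, $\cl$ cannot send $C$ to $\uv$. So $\gp x$ is always classical and has falsity $n(x)$.

Let $Y$ be the block in which only $x$ is classical. Let $S=\{v_1,\dots,v_m\}$, where $v_i$ sends $x$ and $y_i$ to $\tv$ and the other variables to $\uv$. A conjunction distinguishes at most one $v_i$ from $Y$, so (ii) holds. Let $\Gamma$ consist of the formulas $G(x,y_i)$ and one further formula: the $\oplus$-sum, over all $I\subseteq\{1,\dots,m\}$, of $\gp\mu_I$, where $\mu_I$ is a meet of the $y_i$ with $i\in I$. This sum has falsity
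\[
\sum_I\prod_{i\in I}n(y_i)=\prod_{i=1}^m(1+n(y_i)),
\]
so it is false exactly when all $y_i$ are $\uv$. Again $\Gamma\vdash_\N x$ and $\Gamma\subseteq\Theta(S,Y)$.
\end{proof}

\paragraph{Completeness without a disjunction.}
When the operations are present, we build a countermodel in two stages. A maximal filter determines which formulas are gaps, and a linear functional gives classical values to the others.

\begin{proposition}\label{pos}
Assume $(*)$. Suppose that $\N$ defines a meet, and also a join if it is block-affine. Then ${\vdash_\N}={\vdash^k_\N}$ for some $k$.
\end{proposition}
\begin{proof}
Let $r$ be the largest arity of a connective, and take $k\ge r+6$. If $\N$ is not block-affine, then $\N^\uv$ has a finite calculus by Lemma~\ref{nodisj}(3) and (D). In that case, let $k$ also exceed the number of variables in that calculus. Apart from the use of Lemma~\ref{side}, the rules invoked below have at most $\max(r+1,4)$ variables, and we attach at most two guards to them.

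Suppose that $\Gamma\vdash_\N\phi$ but $\phi\notin T_0:=\{\psi:\Gamma\vdash^k_\N\psi\}$.

\emph{Step 1: choosing the gaps.} Write $\alpha\le\beta$ if $G(\cl\beta,\alpha)\in T_0$. This formula says that $\beta$ is classical whenever $\alpha$ is. Valid rules in three variables show that $\le$ is a preorder with top $\tv$, that $\mt$ gives greatest lower bounds, and that $\jn$, if present, gives least upper bounds. They also show that
\[
D:=\{\alpha:G(\phi,\alpha)\in T_0\}
\]
is a down-set omitting $\tv$. Choose a filter $P$ maximal among those disjoint from $D$, and put
\[
T:=\{\psi:G(\psi,\pi)\in T_0\text{ for some }\pi\in P\}.
\]
Then $T_0\subseteq T$ and $\phi\notin T$. Moreover, $T$ is closed under valid rules in $k-1$ variables. Indeed, finitely many premises have a common witness $\pi$, and applying $G(\cdot,z)$ throughout a valid rule preserves validity.

Call the formulas outside $P$ \emph{null}. If $\alpha\in P$, then $\cl\alpha\in T$. If $\alpha$ is null, maximality gives $\pi\mt\alpha\in D$ for some $\pi\in P$, and hence $G(\phi,\alpha)\in T$. Since $\cl y,G(x,y)/x$ is valid, we obtain
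\begin{equation}\label{null}
\alpha\in P\iff\cl\alpha\in T\iff G(\phi,\alpha)\notin T.
\end{equation}
It follows that $\tv,\fv,\phi\in P$, that $P$ is closed under $\oplus$, and that meets and joins of null formulas are null.

If $\N$ is not block-affine, there are no null formulas. To see this, take a co-guard $H$ from Lemma~\ref{nodisj}(3). Lemma~\ref{side}, with $K=H$ and $Z=\{\uv\}$, gives $H(\phi,\alpha)\in T_0$ for every $\alpha$. For null $\alpha$, the rule $G(x,y),H(x,y)/x$ would put $\phi$ in $T$.

Now consider a formula $c(\bar\psi)$, where $c$ is a connective, and let $I:=\{i:\psi_i\in P\}$. By the previous paragraph and Lemma~\ref{nodisj}(1), $c$ is affine on $B_I$. Consider the premises
\[
\cl x_i\quad(i\in I),\qquad G(z,x_i)\quad(i\notin I).
\]
When $z=\fv$, they force $\bar x\in B_I$. If $c$ is $\uv$ on $B_I$, they entail $G(z,c(\bar x))$, so $c(\bar\psi)$ is null. If $c$ is classical on $B_I$, then together with $G(z,c(\bar x))$ they entail $z$, so $c(\bar\psi)\in P$.

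\emph{Step 2: choosing the classical values.} For $\alpha,\beta\in P$, put $\alpha\equiv\beta$ if $\alpha\oplus\beta\in T$. A classically valid rule in $\oplus,\tv,\fv$ becomes valid in $\N$ when a premise $\cl x$ is added for each of its variables. By (\ref{null}), $\equiv$ is therefore a congruence of $(P,\oplus)$. The quotient $V$ is a vector space over $\F_2$ whose zero class is $P\cap T$. We write $[\alpha]$ for the class of $\alpha$.

Let $c$, $\bar\psi$ and $I$ be as above, with $c$ classical on $B_I$ and of falsity $a_0+\sum_{i\in I}a_ib(x_i)$ there. Let $d(\bar x)$ be the $\oplus$-sum of $c(\bar x)$, the $x_i$ with $a_i=1$, and $\fv$ if $a_0=1$. Then $d$ is constantly $\tv$ on $B_I$. Call $d(\bar\psi)\in P$ a \emph{defect}, and let $W\subseteq V$ be spanned by the classes of all defects. Step 3 will show that
\begin{equation}\label{sep}
[\fv]\notin W\quad\text{and}\quad[\phi]\notin W.
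\end{equation}
Two nonzero vectors over $\F_2$ are equal or independent. So there is a linear functional $\lambda$ on $V$ that vanishes on $W$ and has $\lambda[\fv]=\lambda[\phi]=1$.

Give each null formula the value $\uv$, and give each $\psi\in P$ the classical value of falsity $\lambda[\psi]$. By the end of Step 1 and the vanishing of $\lambda$ on defects, this assignment respects every connective. It designates all of $T$ and falsifies $\phi$, contradicting $\Gamma\vdash_\N\phi$.

\emph{Step 3: proof of (\ref{sep}).} Let $\omega$ be $\fv$ or $\phi$, and note that $\omega\notin T$. A defect with no null argument lies in $T$, so its class is zero. We may therefore consider only defects with a null argument, and assume that null formulas exist. Then $\N$ is block-affine and has a join.

Suppose first that $\N$ defines a co-guard $H$. For $\psi\in P$, consider the property
\[
H(\psi,\alpha)\in T\text{ for some null }\alpha.
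\]
It holds for $\tv$. It holds for each defect, with $\alpha$ the join of the null arguments. It is preserved by $\equiv$ and by $\oplus$, because of the valid rules
\[
\frac{\cl x,\ \cl y,\ x\oplus y,\ H(x,z)}{H(y,z)},\qquad
\frac{\cl x,\ \cl y,\ H(x,z),\ H(y,z')}{H(x\oplus y,z\jn z')}.
\]
Thus $[\omega]\in W$ would give $H(\omega,\alpha)\in T$ for a null $\alpha$. Together with $G(\phi,\alpha)\in T$, this would give $\phi\in T$.

Suppose now that there is no co-guard. Then $\cl$ sends $C$ to $\tv$, since otherwise $G(x,\cl y)$ would be one. So $\gp x$ is always classical and has falsity $n(x)$, and every formula $\gp\alpha$ lies in $P$.

Consider a defect $d(\bar\psi)$. By Lemma~\ref{nodisj}(4), when the $x_i$ with $i\in I$ are classical, the falsity of $d$ depends only on the $n(x_j)$ with $j\notin I$. It vanishes when these are all $0$, so it is a polynomial in them without constant term. Represent its monomials by meets $\mu_1,\dots,\mu_l$ of the corresponding variables. The premises $\cl d(\bar x)$ and $\cl x_i$ for $i\in I$ then entail $d(\bar x)\oplus\gp\mu_1\oplus\dots\oplus\gp\mu_l$. Consequently, if $[\omega]\in W$, there are null formulas $\alpha_i$ with
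\begin{equation}\label{sum}
\omega\equiv\gp\alpha_1\oplus\dots\oplus\gp\alpha_s.
\end{equation}
Take $s$ least. The identity
\[
\gp x\oplus\gp y=\gp(x\jn y)\oplus\gp(x\mt y)
\]
lets us replace two consecutive $\alpha_i$ by their join and their meet. One pass from left to right makes the last formula a lower bound of the others. Repeating this on the remaining formulas, we may assume $\alpha_1\ge\dots\ge\alpha_s$.

We have $s\ne0$ because $\omega\notin T$. We have $s\ne1$ because $\omega\oplus\gp\alpha_1$ and $G(\phi,\alpha_1)$ entail $\phi$. Put $\beta:=\alpha_{s-1}$ and $T':=\{\psi:G(\psi,\beta)\in T\}$. This set contains $T$ and is closed under valid rules in $k-2$ variables, so it induces a quotient space of $V$. It contains $\phi$, and it contains $\cl\alpha_i$ for $i<s$. In that quotient, each of $\omega,\gp\alpha_1,\dots,\gp\alpha_{s-1}$ therefore equals $\tv$ or $\fv$. By (\ref{sum}), so does $\gp\alpha_s$.

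Hence $T$ contains $G(\gp\alpha_s,\beta)$ or $G(\cl\alpha_s,\beta)$. It also contains $G(\cl\beta,\alpha_s)$, since $\alpha_s\le\beta$. The valid rules
\[
\frac{G(\gp x,y),\ G(\cl y,x)}{\gp x},\qquad
\frac{G(\cl x,y),\ G(\cl y,x)}{\gp y\oplus\gp x}
\]
now allow us to delete the last summand, or the last two summands, from (\ref{sum}). This contradicts the choice of $s$.
\end{proof}

\paragraph{The classification.}
We can now combine the cases.

\begin{theorem}\label{main}
Let $\M$ be a three-valued matrix over a finite signature containing $\neg$, with designated set $\{\uv,\tv\}$, whose logic is protoalgebraic. Then $\vdash_\M$ has a finite single-conclusion Hilbert calculus if and only if one of the following holds:
\begin{enumerate}
\item[(a)] $\M^\tv$ defines a disjunction;
\item[(b)] $\M^\tv$ defines a guard and a meet, and also a join if $\M$ is block-affine.
\end{enumerate}
Otherwise $\vdash_\M$ has no axiomatization by rules in a bounded number of variables.
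\end{theorem}
\begin{proof}
Suppose that $\M$ is not stratified. If it defines a disjunction, then (a) holds and (D) applies. If it does not, then Lemma~\ref{reduce} and Propositions~\ref{quasi} and~\ref{three} show that (a) and (b) fail and that $\M$ is not finitely axiomatizable.

Suppose that $\M$ is stratified and that (a) or (b) holds. By (D) or Proposition~\ref{pos}, ${\vdash_\N}={\vdash^k_\N}$ for some $k$. By Lemma~\ref{basic}(5), $\M$ defines a guard $G$. Apply Lemma~\ref{side} with $K=G$, $Z=C$, $\alpha=\tau$ and $\zeta=\phi$. Since $G(x,x)/x$ is valid, we get ${\vdash_\M}={\vdash^{k+1}_\M}$. Lemma~\ref{bounded} then gives a finite calculus.

Finally, suppose that $\M$ is stratified and that (a) and (b) both fail. If $\N$ defines no guard, apply Lemma~\ref{nodisj}(2) and Proposition~\ref{quasi}. If it defines one, apply Proposition~\ref{neg}. The last assertion of the theorem follows from Lemma~\ref{bounded}.
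\end{proof}

\begin{corollary}
For the matrices of Theorem~\ref{main}, finite axiomatizability is decidable in time polynomial in the size of the truth tables. It is preserved when finitely many arbitrary three-valued connectives are added.
\end{corollary}
\begin{proof}
There are only $3^9$ binary operations. Those definable in $\M^\tv$ are found in at most $3^9$ rounds, each applying every $r$-ary connective to at most $(3^r)^9$ tuples of operations. Block-affinity can be read from the tables. Conditions (a) and (b) both pass to expansions, since a reduct of a block-affine matrix is block-affine.
\end{proof}

Every operation with $g(\uv,\dots,\uv)=\uv$ is definable in $\SOL$. Indeed, Cooper's algebra is quasi-primal~\cite[Thm.~10]{GMR}, has no nontrivial automorphism, and has $\{\uv\}$ as its only proper subalgebra. So the following examples are all term-definable fragments of $\SOL$.

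\begin{remark}\label{nondist}
The $\{\Eq,\wk,\neg\}$-fragment has the guard $\neg(\neg x\Eq|y|)$, the meet $\wk$ and the join $\Eq$. It is therefore finitely axiomatizable. It is also block-affine, so each non-theorem is false on at least half of some block. Hence any two of $x$, $y$ and $x\wk y$ have only theorems as common consequences, although $x,y\vdash x\wk y$. Its lattice of theories is thus not distributive. In particular, it has neither a disjunction nor an implication in the sense of~\cite[Def.~1]{GMR}, and the theorems of~\cite{BP86,Pal03} do not cover it.
\end{remark}

\begin{remark}
None of the three operations in (b) can be omitted. Each of the following fragments is protoalgebraic and block-affine.
\begin{enumerate}
\item The $\{\Eq,\neg\}$-fragment lacks only a meet.
\item Take $\neg$, the operation $|x\wk y|$, and the classical biconditional extended with $\uv$ as a neutral element. All falsities have the form in Proposition~\ref{quasi}, and this fragment lacks only a guard.
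\item Take $\neg$, $\wk$, and the operation that is $\uv$ if $y=\uv$, is $\fv$ if $x=\uv\ne y$, and is $\tv$ otherwise. The $n$-value of each term is a conjunction of $n$-values of variables, and this fragment lacks only a join.
\end{enumerate}
\end{remark}

\section{Future work}\label{future}

Three questions are not answered by our arguments.

1. Theorem~\ref{bicond} includes a fragment without negation, but the classification uses $\neg$ throughout. It would be useful to know whether a similar criterion covers all protoalgebraic three-valued matrices, including those with one designated value.

2. The calculi of~\cite{GMR} for the non-structural logic $\OL$ contain rules restricted to atoms. Our lower bounds use valuations that give $\uv$ to atoms, so the corresponding fragments of $\OL$ need a separate analysis.

3. Lemma~\ref{bounded} produces very large calculi. A short axiomatization of the $\{\Eq,\wk,\neg\}$-fragment, and a transparent infinite one for the $\{\Eq\}$-fragment, remain to be found.

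\end{document}
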